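# The Price of Missing Negative Labels in Positive Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive unlabeled (PU) learning is used when negative labels cannot be collected. Its theory mostly compares a PU classifier with the best member of a hypothesis class, which does not tell how many PU samples can replace the labeled samples of an arbitrary learning algorithm. In this work we determine this number up to logarithmic factors, for a known class prior. For every algorithm $A$ using $m$ labeled samples and all $0<\varepsilon\le s\le1$, there is a PU learner whose risk on every distribution is at most $1+s$ times the risk of $A$, plus $\varepsilon$. It uses $m\cdot\min\{s^{-2},(s\varepsilon)^{-1/2}\}$ samples, up to a power of $\log(2/\varepsilon)$. Hence any learner can be matched within a constant factor at polylogarithmic overhead, and within an additive $\varepsilon$ at overhead about $1/\varepsilon$. We prove a matching lower bound. We also prove that methods returning a classifier of the form used by $A$, such as two-stage methods, can require overhead about $1/\varepsilon^2$. The upper bound holds for learning with class-conditional label noise as well.

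## 1 Introduction

In positive unlabeled (PU) learning, a binary classifier is trained on samples of one class and on samples whose class is unknown [1], [2]. Typical examples are:

- Retrieval, where users mark only the items that they find relevant.
- Novelty detection, where only normal behaviour has been recorded.
- Medical registries, where a missing diagnosis does not certify health.

Sansone, De Natale and Zhou [1] divide the early solutions into two groups. Two-stage methods guess a set of negatives and pass it to a supervised algorithm [3]. Single-stage methods label all unlabeled samples as negative. Both can reuse any supervised algorithm but, as observed in [1], the first depend on heuristics and the second on wrong labels. The unbiased risk estimator of [4], [5], which [1] makes scalable for kernel machines, avoids both defects. Its guarantees, however, concern risk minimization over a class of controlled complexity. They do not cover an algorithm whose success depends on unknown properties of the data.

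In this work we allow an arbitrary supervised algorithm and require the PU learner to be nearly as accurate on every distribution. We find the optimal overhead, namely the number of PU samples needed per labeled sample. Table 1 compares it with the overhead given by the best general reduction known to us.

**Table 1.** Overhead for matching a learner $A$ by a PU learner $B$, omitting logarithms.

| Guarantee on the risk | Enumeration and validation (Section 2.2) | This work |
|---|---|---|
| $R(B)\le 2R(A)+\varepsilon$ | $1/\varepsilon$ | $1$ |
| $R(B)\le R(A)+\varepsilon$ | $1/\varepsilon^2$ | $1/\varepsilon$ |
| $R(B)\le(1+s)R(A)+\varepsilon$ | $1/(s\varepsilon)$ | $\min\{1/s^2,\,1/\sqrt{s\varepsilon}\}$ |

Section 2 reviews earlier work, and Section 3 formulates the problem and states the results. Section 4 constructs the PU learner and Section 5 proves its guarantee. Section 6 proves the lower bounds.

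## 2 Literature Review

### 2.1 Comparison with learning from noisy labels

PU data can be viewed as data with one-sided label noise. Learning under random label noise goes back to [6]. The work in [7] introduces unbiased losses for class-conditional noise, and [8] extends them to general corruption processes, with upper and lower bounds. The authors of [9] analyse the effect of noise on nearest neighbours, support vector machines and discriminant analysis. **The upper bounds in these works concern a given hypothesis class or a given algorithm.** Our Lemma 2 starts from the one-sample estimator of [7] and applies it to an arbitrary function of a whole training set.

### 2.2 Comparison with general reductions

The closest work is that of Hopkins, Kane, Lovett and Mahajan [10], whose idea appears for a fixed marginal distribution in [11]. One runs $A$ on all $2^m$ labelings of $m$ unlabeled points and selects one of the resulting classifiers on fresh data. In PU learning, the selection can use the estimator of [4]. Hoeffding's and Bernstein's inequalities for a class of size $2^m$ then give the middle column of Table 1. Theorem 3 shows that, for the additive guarantee, **no better rule for selecting among the outputs of $A$ can improve this by more than a logarithm.**

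### 2.3 Theoretical studies about PU learning

Denis [12] introduced a PAC model for PU data and related it to statistical queries. The work in [13] proves bounds for Neyman–Pearson classification, and [14] compares the error bounds of PU and supervised risk minimizers. Fast rates and minimax lower bounds for VC classes are given in [15], while [16] treats an unknown class prior. Recent studies consider active queries [17] and proper learning from positives alone [18]. These results are organized around a hypothesis class, and do not compare a PU learner with an arbitrary algorithm, distribution by distribution.

Our proof uses several known ideas. The passage to Bayesian risks is classical [19], and so is the use of the chain rule of information to bound Bayesian learning curves [20], [21]. The second-moment case of Lemma 2 is closely related to the tensorization of the "less noisy" order of channels [22]. Its higher moments are handled as in proofs of hypercontractivity [23]. Lemma 4 is a discrete version of the local time estimate for martingales. The new step is to add artificial noise to the supervised sample, **at a rate that depends on the distance of the current prediction from the decision threshold**, so that the information bound and the moment bound balance at every scale.

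## 3 PU Learning Formulation

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite reference measure, such as Lebesgue or counting measure. A *distribution* $D$ is a law on $\mathcal X\times\{0,1\}$ whose marginal has a density. None of our bounds depends on $\mathcal X$. Let $P_+$ and $P_-$ be the laws of $x$ given $y=1$ and $y=0$. As in [1], [4], the prior $\pi=D(y=1)\in(0,1)$ is known. The marginal is
$$U=\pi P_++(1-\pi)P_-.$$

A *supervised learner* maps $m\ge1$ independent samples from $D$ to a classifier $f$. A *PU learner* receives instead $p$ samples from $P_+$ and $n$ samples from $U$, all independent. Learners are measurable and may be randomized. The risk of a classifier is $R_D(f)=D(f(x)\neq y)$, and the risk $R_D(A)$ of a learner is the expected risk of its output. The letters $c,C$ denote positive absolute constants, and $\log$ is the natural logarithm.

The question of this paper is the following: **how large must $p$ and $n$ be for a PU learner to match a given supervised learner on all distributions?** The answer is governed by
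$$\omega(s,\varepsilon)=\min\Big\{\frac1{s^2},\frac1{\sqrt{s\varepsilon}}\Big\}.$$

**Theorem 1.** *Let $0<\varepsilon\le s\le1$ and let $A$ be a supervised learner using $m$ samples. If*
$$n\ge C\,m\,\omega(s,\varepsilon)\log^6(2/\varepsilon),\qquad p\ge2\pi n+\log_2(6/\varepsilon),$$
*then there is a PU learner $B$ such that, for every distribution $D$ with prior $\pi$,*
$$R_D(B)\le(1+s)R_D(A)+\varepsilon.\tag{1}$$

Three choices of the parameters are of particular interest.

- With $s=\varepsilon$, the risk grows by at most $2\varepsilon$, and about $m/\varepsilon$ samples suffice.
- With $s=1$, every family of distributions that can be learned to risk $\varepsilon$ from $m$ labeled samples can be learned to risk $3\varepsilon$ from $O(m\log^6(2/\varepsilon))$ PU samples.
- With $s=1/\log n$ and $\varepsilon=n^{-2}$, the learning curve of any rule $(A_m)$ is reproduced: $R_D(B)\le(1+1/\log n)R_D(A_m)+n^{-2}$ for $m=\lfloor cn/\log^8n\rfloor$ and large $n$.

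Both branches of $\omega$ are necessary, for both kinds of samples.

**Theorem 2.** *Let $\pi=1/2$, $0<\varepsilon\le s\le1/120$ and $m\ge16/\varepsilon$. There is a supervised learner $A$ using $m$ samples, on a finite space, such that every PU learner satisfying (1) for all $D$ with prior $1/2$ has*
$$\min\{p,n\}\ge c\,m\,\omega(s,\varepsilon).$$

The next result applies to every two-stage method that ends with a call to $A$, and to every risk minimizer over the class used by $A$.

**Theorem 3.** *Let $\pi=1/2$, $0<\varepsilon\le1/120$ and $m\ge300$. There are a space $\mathcal X$, a finite class $\mathcal H$ and a supervised learner $A$ using $m$ samples, with outputs in $\mathcal H$, for which the following holds. Every PU learner $B$ with outputs in $\mathcal H$ and $R_D(B)\le R_D(A)+\varepsilon$ for all $D$ with prior $1/2$ has*
$$p+n\ge\frac{c\,m}{\varepsilon^2\log(m/\varepsilon)}.$$

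## 4 Construction of the PU Learner

The learner converts its data into samples with noisy labels and then applies a minimax rule. We describe these two steps, followed by the estimator used in their analysis.

### 4.1 Reduction to Noisy Labels

A *noisy sample* from $D$ is a pair $(x,\tilde y)$, where $(x,y)\sim D$ and $\Pr(\tilde y=1\mid x,y)=\rho_y$. The rates $\rho_0,\rho_1$ are known, and $\gamma=\rho_1-\rho_0>0$. For $\theta\in[1/3,2/3]$, define the weighted risk
$$L_D(f)=\theta\,D(f(x)=1,\,y=0)+(1-\theta)\,D(f(x)=0,\,y=1).$$
For $\theta=1/2$ this is $R_D(f)/2$.

**Theorem 4.** *Let $0<\varepsilon\le s\le1$ and $n\ge C\gamma^{-2}m\,\omega(s,\varepsilon)\log^5(2/\varepsilon)$. For every supervised learner $A$ using $m$ samples, there is a learner $B$ using $n$ noisy samples such that $L_D(B)\le(1+s)L_D(A)+\varepsilon$ for every distribution $D$.*

*Proof of Theorem 1 from Theorem 4.* Put $\varepsilon'=\varepsilon/6$. Generate $n$ pairs independently as follows. With probability $\pi/(1+\pi)$, take a new positive sample and label it 1. Otherwise, take a new unlabeled sample and label it 0. These pairs are noisy samples, with $\rho_1=1/2$ and $\rho_0=0$, from the distribution
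$$D'(dx,1)=\frac{2\pi P_+(dx)}{1+\pi},\qquad D'(dx,0)=\frac{(1-\pi)P_-(dx)}{1+\pi}.$$
The number $J$ of positives requested satisfies $\mathbb E\,2^J\le e^{\pi n}$. Hence $\Pr(J>p)\le e^{\pi n}2^{-p}\le\varepsilon'$, and on this event we return any classifier.

For $\theta=2/3$, every classifier satisfies
$$L_{D'}(f)=\frac{2}{3(1+\pi)}R_D(f),$$
and the factor is at least $1/3$.

Define a learner $A'$ on $m'=3m+3\lceil\log_2(1/\varepsilon')\rceil$ labeled samples from $D'$. It discards each positive with probability $1/2$ and runs $A$ on the first $m$ survivors, which are independent with law $D$. Each sample survives with probability at least $1/2$. By the exponential Markov inequality, there are fewer than $m$ survivors with probability at most $2^m(3/4)^{m'}\le\varepsilon'$. Thus the output of $A'$ has expected $R_D$-risk at most $R_D(A)+\varepsilon'$.

Apply Theorem 4 to $A'$ with parameters $s,\varepsilon'$. This is allowed because $m'\le Cm\log(2/\varepsilon)$ and $\omega(s,\varepsilon')\le\sqrt6\,\omega(s,\varepsilon)$. The resulting PU learner has risk at most $(1+s)(R_D(A)+\varepsilon')+3\varepsilon'+\varepsilon'$, which gives (1). ∎

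### 4.2 Minimax Rule

A *rule* is a measurable function, with values in $[0,1]$, of $n$ noisy samples and a test point. Its value is the probability of predicting 1. Comparing it with one uniform random threshold turns it into a learner. We use a rule $B$ that minimizes
$$\sup_D\,\big[L_D(B)-(1+s)L_D(A)\big].$$
The following standard lemma reduces its analysis to a Bayesian problem.

**Lemma 1.** *Let $g$ be a real function on distributions. Suppose that for every finitely supported law of a random $D$ there is a rule $B$ with $\mathbb E L_D(B)\le\mathbb E g(D)$. Then a single rule satisfies $L_D(B)\le g(D)$ for all $D$.*

*Proof.* The rules form a convex, weak\* compact subset of $L^\infty$ of the product reference measure. Each map $B\mapsto L_D(B)$ is affine and weak\* continuous, since $D$ has a density. In particular, the minimizer above exists.

Fix $D_1,\dots,D_k$. The vectors $(L_{D_i}(B)-g(D_i))_{i\le k}$ form a compact convex set. If this set missed the nonpositive orthant, strict separation would give a law on $D_1,\dots,D_k$ contradicting the hypothesis. So the closed sets $\{B:L_D(B)\le g(D)\}$ have the finite intersection property, and compactness gives a common point. ∎

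### 4.3 Unbiased Simulation of Supervised Statistics

Let $D^\alpha$ be obtained from $D$ by flipping the label with probability $\alpha$.

**Lemma 2.** *Let $0<\alpha\le1/2$, let $q\ge2$ be even, and put*
$$K=\lceil500q^2/(\alpha\gamma^2)\rceil,\qquad T(\alpha)=mK.$$
*There is a linear map, independent of $D$, that sends each bounded function $\psi$ of $m$ labeled samples to a bounded function $\hat\psi$ of $T(\alpha)$ noisy samples, with*
$$\mathbb E\hat\psi=\mathbb E\psi,\qquad \mathbb E\hat\psi^k\le\mathbb E\psi^k\quad(k=2,4,\dots,q).$$
*Here $\hat\psi$ is evaluated on independent noisy samples from $D$, and $\psi$ on independent samples from $D^\alpha$.*

*Proof.* We first treat one coordinate. Let $\hat y=(\tilde y-\rho_0)/\gamma$. It has conditional mean $y$, and $|\hat y|,|1-\hat y|\le1/\gamma$. Put $w=(1-\alpha)\hat y+\alpha(1-\hat y)$ and
$$Gg(x,\tilde y)=w\,g(x,1)+(1-w)\,g(x,0).$$
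Then $G1=1$ and $\mathbb E\,Gg=\mathbb E_{D^\alpha}g$. Under $D^\alpha$, each label has conditional probability at least $\alpha$. Since $|w|,|1-w|\le1/\gamma$, for $j\ge2$ we get
$$\|Gg\|_j\le2\gamma^{-1}\alpha^{-1/2}\|g\|_j,$$
where norms of $g$ refer to $D^\alpha$.

Let $\bar Gg$ be the average of $Gg$ over $K$ noisy samples. Independent centered variables satisfy $\|\sum_iZ_i\|_j^2\le(j-1)\sum_i\|Z_i\|_j^2$ for $j\ge2$ [24]. Hence every $u$ with $\mathbb E_{D^\alpha}u=0$ satisfies
$$\|\bar Gu\|_j\le\frac{2\sqrt j}{\gamma\sqrt{\alpha K}}\|u\|_j\le\frac{\sqrt j}{4eq}\|u\|_j.\tag{2}$$

We claim that $\|\bar Gg\|_k\le\|g\|_k$ for even $k\le q$. If $g$ has mean zero, this follows from (2). Otherwise, rescale so that $g=1+u$ with $u$ centered. Let $\Theta(v)=(1+v)^k-1-kv$. Then
$$|v|^j\le2^j\,\Theta(v)\qquad(v\in\mathbb R,\ 2\le j\le k).\tag{3}$$
Indeed, Bernoulli's inequality applied to $(1+2v+v^2)^{k/2}$ gives $\Theta(v)\ge v^2$, which settles $|v|\le2$. For $v\ge2$ we have $\Theta(v)\ge v^k$. For $v\le-2$ we have $\Theta(v)\ge(|v|-1)^k\ge(|v|/2)^k$.

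Expand the power and use (2), (3) and $\binom kj\le(eq/j)^j$:
$$\mathbb E(1+\bar Gu)^k\le1+\sum_{j=2}^k\Big(\frac{eq}{j}\cdot\frac{\sqrt j}{4eq}\cdot2\Big)^j\mathbb E\,\Theta(u)\le1+\mathbb E\,\Theta(u)=\mathbb E(1+u)^k.$$
This proves the claim.

Now split the noisy samples into $m$ groups of size $K$. Define $\hat\psi$ by applying $\bar G$, built from the $i$th group, to the $i$th argument of $\psi$, for $i=1,\dots,m$. Conditionally on all other variables, each application preserves the mean and does not increase the $k$th moment. Fubini's theorem completes the proof. ∎

Applying $G$ directly to all $m$ arguments can inflate the second moment exponentially in $m$. Lemma 2 shows that a small flip rate and averaging remove this inflation completely. The next section accounts for the information destroyed by the flips.

## 5 Theoretical Analysis

In this section we prove Theorem 4. Let $D$ be random, with a finitely supported law. Given $D$, draw independently a test pair $(X,Y)$, a labeled sample $S$ of size $m$, and noisy samples $W_1,W_2,\dots$. Let $S^\alpha$ be $S$ with each label flipped independently with probability $\alpha$, so that $S^0=S$. Write $\mathcal F_t=(W_1,\dots,W_t)$ and define
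$$\eta_t=\Pr(Y=1\mid X,\mathcal F_t),\qquad\eta_t^\alpha=\Pr(Y=1\mid X,\mathcal F_t,S^\alpha).$$
The sequence $\eta_t$ is a martingale. The cost of the best prediction at posterior $\eta$ is the concave function
$$\varphi(\eta)=\min\{(1-\theta)\eta,\ \theta(1-\eta)\}=\tfrac12\big[(1-\theta)\eta+\theta(1-\eta)\big]-\tfrac12|\eta-\theta|.\tag{4}$$

Put $L_t=\mathbb E\varphi(\eta_t)$ and $L^*=\mathbb E\varphi(\eta_0^0)$. These are the Bayes risks with $t$ noisy samples and with $m$ clean samples. The sequence $L_t$ is nonincreasing, and $L^*\le\mathbb E L_D(A)$. By Lemma 1, it suffices to prove
$$L_n\le(1+s)L^*+\varepsilon.\tag{5}$$
Since $\theta\in[1/3,2/3]$, we have
$$\min\{\eta,1-\eta\}\le3\varphi(\eta),\qquad\Pr(|\eta_t-\theta|\le1/4)\le36L_t.\tag{6}$$

We compare $\eta_t^0$ with $\eta_t$ through the intermediate posterior $\eta_t^\alpha$. Let $h$ denote the binary entropy in nats.

**Lemma 3.** *For every integer $a\ge0$,*
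$$\sum_{t\ge a}\mathbb E(\eta_t^0-\eta_t^\alpha)^2\le\frac m{2\gamma^2}\min\{h(\alpha),\ \mathbb Eh(\eta_a)\}.$$

*Proof.* Let $\Lambda$ be the label vector of $S$. Given $S^\alpha$, it is determined by the flips, so $H(\Lambda\mid S^\alpha,\mathcal F_a)\le mh(\alpha)$. Each pair in $S$ has the same joint law with $\mathcal F_a$ as $(X,Y)$. By subadditivity, the same entropy is therefore also at most $m\,\mathbb Eh(\eta_a)$.

Write $W_t=(X_t,\tilde Y_t)$. The chain rule gives
$$H(\Lambda\mid S^\alpha,\mathcal F_a)\ge\sum_{t\ge a}I(\Lambda;\tilde Y_{t+1}\mid X_{t+1},\mathcal F_t,S^\alpha).$$
In the term with index $t$, we may replace $W_{t+1}$ by a noisy version of the test pair. The conditional probability that its noisy label is 1 equals $\rho_0+\gamma\eta_t^\alpha$. If $\Lambda$ is also given, it equals $\rho_0+\gamma\eta_t^0$, because the flips are independent of everything else. By Pinsker's inequality, the term is at least $2\gamma^2\mathbb E(\eta_t^0-\eta_t^\alpha)^2$. ∎

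A change of the posterior matters only if it crosses the threshold $\theta$. We therefore consider the *scales* $\mu=1/4,1/8,1/16,\dots$ and the intervals
$$I_{1/4}=[0,1],\qquad I_\mu=[\theta-\mu,\theta+\mu]\quad(\mu\le1/8).$$

**Lemma 4.** *For each scale $\mu$ there is a nondecreasing sequence $V^\mu_t$ such that, for all $a\le b$ and with $d=\eta_b-\eta_a$:*

*(a) $\mathbb E\big[\min\{d^2/\mu,\,2|d|\}\,\mathbf 1\{\eta_a\in I_\mu\}\big]\le8(V_b^\mu-V_a^\mu)$;*

*(b) $V_b^\mu-V_a^\mu\le2(L_a-L_b)+36\mu L_a$.*

*Proof.* We take $V_t^\mu=\mathbb E\Psi(\eta_t)$ for a differentiable convex function $\Psi$. By the martingale property, $V^\mu_b-V^\mu_a$ is the expectation of the nonnegative remainder
$$\Psi(\eta_b)-\Psi(\eta_a)-\Psi'(\eta_a)d.$$

For $\mu=1/4$, take $\Psi(\eta)=\eta^2-\eta$. The remainder is $d^2$, which gives (a). Since $\Psi\le0$, the difference in (b) is at most $\mathbb E\,\eta_a(1-\eta_a)\le3L_a$.

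For $\mu\le1/8$, put $z=\eta-\theta$. Take $\Psi=\mu+z^2/(4\mu)$ if $|z|\le2\mu$, and $\Psi=|z|$ otherwise. If $\eta_a\in I_\mu$ and $|d|\le\mu$, the remainder is $d^2/(4\mu)$. By convexity, it is at least $|d|/4$ for larger $|d|$. This gives (a). Moreover,
$$|z|\le\Psi\le|z|+\mu\,\mathbf 1\{|z|\le1/4\}.$$
By (4), $\mathbb E|\eta_b-\theta|-\mathbb E|\eta_a-\theta|=2(L_a-L_b)$. Statement (b) now follows from (6) and $L_b\le L_a$. ∎

Lemma 4 says that the posterior cannot move much near the threshold unless the risk decreases. The next lemma bounds the effect of $S^\alpha$ by such movement.

**Lemma 5.** *With $\alpha$, $q$ and $T=T(\alpha)$ as in Lemma 2, for every $t$ and every scale $\mu$,*
$$\mathbb E\big[(|\eta_t^\alpha-\eta_t|-\mu/4)_+\,\mathbf 1\{\eta_t\in I_\mu\}\big]\le8(V^\mu_{t+T}-V^\mu_t)+2^{1-q}.$$

*Proof.* Define the following function of $(X,\mathcal F_t,S^\alpha)$:
$$\psi=\operatorname{sgn}(\eta_t^\alpha-\eta_t)\,\mathbf 1\{|\eta_t^\alpha-\eta_t|>\mu/4,\ \eta_t\in I_\mu\}.$$
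The left-hand side equals $\mathbb E[(Y-\eta_t)\psi]-\frac\mu4\mathbb E\psi^2$.

Keep $(X,\mathcal F_t)$ fixed and apply Lemma 2 to the argument $S^\alpha$, using the samples $W_{t+1},\dots,W_{t+T}$. Conditionally on $(D,X,Y,\mathcal F_t)$, the variables $\psi$ and $\hat\psi$ have the same mean. Also $\mathbb E\hat\psi^2\le\mathbb E\psi^2$ and $\mathbb E\hat\psi^q\le1$. Since $\hat\psi$ is a function of $(X,\mathcal F_{t+T})$,
$$\mathbb E[(Y-\eta_t)\psi]=\mathbb E[(Y-\eta_t)\hat\psi]=\mathbb E[d\,\hat\psi],\qquad d=\eta_{t+T}-\eta_t.$$
The left-hand side is thus at most $\mathbb E[d\,\hat\psi-\mu\hat\psi^2/4]$.

The event $|\hat\psi|>2$ contributes at most $2^{1-q}\mathbb E\hat\psi^q\le2^{1-q}$, because $|d|\le1$. On its complement, the integrand is at most $\min\{d^2/\mu,2|d|\}$. It vanishes when $\eta_t\notin I_\mu$, by linearity of $\psi\mapsto\hat\psi$. Lemma 4(a) completes the proof. ∎

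A larger $\alpha$ makes Lemma 5 cheaper and Lemma 3 more expensive. We now balance them by taking $\alpha$ proportional to $\mu$.

*Proof of Theorem 4.* **Parameters.** Let $q$ be the smallest positive even integer with $2^q\ge(200q/\varepsilon)^2$. Then $4\le q\le C\log(2/\varepsilon)$. Let $\delta$ be the largest power of two not exceeding $s/(100q)$, so that $\delta>s/(200q)\ge2^{-q/2}$.

We use the scales $\mu=\delta,2\delta,\dots,1/4$. There are at most $q$ of them, and $\sum_\mu\delta/\mu\le2$. Put
$$r=\max\{\delta,\sqrt{\varepsilon/s}\},\qquad\alpha_\mu=\mu r,\qquad T_\mu=T(\alpha_\mu),\qquad N=\Big\lceil\frac{32\cdot501\,mq^2}{\gamma^2\delta r}\Big\rceil.$$
Then $2^{-q}\le\alpha_\mu\le1/4$ and
$$T_\mu/N\le\delta/(32\mu).\tag{7}$$

**The gap at one time.** Let $z=\eta_t-\theta$ and $d=\eta_t^0-\eta_t$. We have $\mathbb E\varphi(\eta_t^0)\le L^*$, and $d$ has conditional mean zero given $(X,\mathcal F_t)$. By (4),
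$$L_t-L^*\le\tfrac12\mathbb E\big[|z+d|-|z|-\operatorname{sgn}(z)d\big]\le\mathbb E(|d|-|z|)_+.$$

Let $\mu$ be the smallest of our scales with $\eta_t\in I_\mu$. Either $\mu=\delta$ or $|z|>\mu/2$. In both cases,
$$(|d|-|z|)_+\le\tfrac\delta2\mathbf 1\{\eta_t\in I_\delta\}+\big(|\eta_t^0-\eta_t^{\alpha_\mu}|-\tfrac\mu4\big)_++\big(|\eta_t^{\alpha_\mu}-\eta_t|-\tfrac\mu4\big)_+.$$
Use $(v-\mu/4)_+\le v^2/\mu$ for the middle term, and sum over the possible values of $\mu$. By (6) and Lemma 5,
$$L_t-L^*\le18\delta L_t+\sum_\mu\frac{\mathbb E(\eta_t^0-\eta_t^{\alpha_\mu})^2}{\mu}+8\sum_\mu(V^\mu_{t+T_\mu}-V^\mu_t)+q2^{1-q}.\tag{8}$$
The last term is at most $\varepsilon/100$.

**Averaging over a phase.** Fix $a\ge0$, put $b=a+2N$, and average (8) over $a\le t<a+N$. Let $E_1$ and $E_2$ be the averages of its second and third terms.

We have $h(v)\le v\log(e/v)\le qv+e^{-q}$. Together with (6), this gives $\mathbb Eh(\eta_a)\le3qL_a+e^{-q}$. Also $h(\alpha_\mu)\le q\mu r$, because $\alpha_\mu\ge2^{-q}$. Lemma 3 and the choice of $N$ give
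$$E_1\le\frac r{2q^2}\sum_\mu\frac\delta\mu\min\{q\mu r,\ 3qL_a+e^{-q}\}.$$
If $r=\sqrt{\varepsilon/s}$, the first entry of the minimum gives $E_1\le\delta r^2/2\le\varepsilon/100$. If $r=\delta$, the second entry gives $E_1\le\delta L_a+\varepsilon/100$. The latter bound thus holds in both cases.

For $E_2$, telescoping, monotonicity and $T_\mu\le N$ give
$$\sum_{t=a}^{a+N-1}(V^\mu_{t+T_\mu}-V^\mu_t)=\sum_{j=0}^{T_\mu-1}(V^\mu_{a+N+j}-V^\mu_{a+j})\le T_\mu(V^\mu_b-V^\mu_a).$$
By (7) and Lemma 4(b),
$$E_2\le\sum_\mu\frac{\delta}{4\mu}\big[2(L_a-L_b)+36\mu L_a\big]\le L_a-L_b+9q\delta L_a.$$

Throughout the phase, $L_b\le L_t\le L_a$. Since $(19+9q)\delta\le s/2$, the averaged inequality yields
$$2L_b\le L^*+(1+s/2)L_a+\varepsilon/10.\tag{9}$$

**Iteration.** The coefficient $(1+s/2)/2$ is at most $3/4$. Applying (9) to $2q$ consecutive phases, starting from $L_0\le1$, gives
$$L_{4qN}\le\frac{L^*+\varepsilon/10}{1-s/2}+(3/4)^{2q}\le(1+s)L^*+\varepsilon.$$
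Finally, $\delta r\ge\max\{s^2,\sqrt{s\varepsilon}\}/(200q)^2$, so that $4qN\le C\gamma^{-2}m\,\omega(s,\varepsilon)\,q^5$. This proves (5). ∎

## 6 Optimality Results

We first consider arbitrary PU learners. In the hard instance, rare negative samples reveal the best prediction at other points. These negatives are hidden among many positives, so their presence is difficult to infer from PU data.

*Proof of Theorem 2.* Put
$$k=\Big\lfloor\frac m{16}\min\Big\{\frac\varepsilon s,\sqrt{s\varepsilon}\Big\}\Big\rfloor,\qquad a=\frac{\varepsilon}{16ks},\qquad\beta=\frac1{4k}-a,\qquad\zeta=\frac1m,\qquad\mu=60s.$$
Then $k\ge1$, $\zeta\le a\le1/(16k)$, $\beta\ge3/(16k)$ and $\mu\le1/2$.

The space consists of a point $o$ and of points $t_{j\sigma},v_{j\sigma}$, for $j\le k$ and $\sigma=\pm1$. For $b\in\{\pm1\}^k$ and $\kappa\in\{0,1\}$, define $D$ by the following masses.

| Point | Label 1 | Label 0 |
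|---|---|---|
| $t_{j\sigma}$ | $a(1+\kappa\mu\sigma b_j)$ | $a(1-\mu\sigma b_j)$ |
| $v_{j\sigma}$ | $\beta-\kappa\zeta\sigma b_j$ | $\zeta(1+\sigma b_j)$ |
| $o$ | $0$ | $1/2-2ka-2k\zeta$ |

The prior is $1/2$. The Bayes classifier predicts 0 at $o$ and 1 at every $v_{j\sigma}$. At $t_{j\sigma}$ it predicts 1 exactly when $\sigma=b_j$. Its risk $R_0$ does not depend on $b$, and $R_0\le2ka+2k\zeta\le\varepsilon/(4s)$. A wrong prediction at one point $t_{j\sigma}$ adds $\Delta/(2k)$ to the risk, where
$$\Delta=2ka(1+\kappa)\mu\ge7.5\,\varepsilon.$$

The learner $A$ sets $\hat b_j=\sigma$ if it sees a negative at $v_{j\sigma}$ for exactly one $\sigma$, and otherwise guesses $\hat b_j$ uniformly. It returns the Bayes classifier for $\hat b$, which does not depend on $\kappa$. Each bit is wrong with probability $\frac12(1-2/m)^m\le e^{-2}/2$. Therefore
$$(1+s)R_D(A)+\varepsilon\le R_0+1.25\,\varepsilon+0.07\Delta<R_0+\Delta/4.\tag{10}$$

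If $\kappa=1$, then $U$ does not depend on $b$, and only the positive samples are informative. If $\kappa=0$, then $P_+$ does not depend on $b$, and only the unlabeled samples are informative. Changing one bit $b_j$ alters the law of an informative sample at four points. In both cases, the $\chi^2$ divergence between the two laws is at most
$$32a\mu^2+128k\zeta^2\le\frac{7201\,s\varepsilon}{k}\le\frac{C}{m\,\omega(s,\varepsilon)},$$
where we used $k^2\le m^2s\varepsilon/256$ and $\lfloor v\rfloor\ge v/2$ for $v\ge1$.

Suppose that there are fewer than $c\,m\,\omega(s,\varepsilon)$ informative samples, with $c$ small. The Kullback–Leibler divergence is additive and at most $\chi^2$. By Pinsker's inequality, the two laws of the whole data set are within total variation distance $1/2$. As in Assouad's lemma [25], for uniform $b$ every PU learner then disagrees with the Bayes classifier at each $t_{j\sigma}$ with probability at least $1/4$. Its average risk is at least $R_0+\Delta/4$, which contradicts (1) and (10). The choices $\kappa=1$ and $\kappa=0$ give the bounds on $p$ and $n$, respectively. ∎

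We now restrict the form of the output. In the next instance, a good member of $\mathcal H$ amounts to a list of true negatives.

*Proof of Theorem 3.* Put
$$\ell=\lfloor m/12\rfloor,\qquad a=15\varepsilon,\qquad\xi=a/\sqrt\ell,\qquad k=100\lceil m/\varepsilon^2\rceil^2.$$
Let $\mathcal J=\{1,\dots,k\}\times\{1,2,3\}$, and let $\mathcal X$ be the disjoint union of $\mathcal J$ and $\mathbb R^{\mathcal J}$. Draw $b$ uniformly from $\{1,2,3\}^k$ and put $E_b=\{(j,b_j):j\le k\}$. The distribution $D$ is an equal mixture of two parts.

- In the first, $x$ is uniform on $\mathcal J$ and is negative exactly when $x\in E_b$.
- In the second, $y=1$ with probability $1/3$, and $x\in\mathbb R^{\mathcal J}$ is Gaussian with identity covariance and mean $(2y-1)\xi\mathbf 1_{E_b}$.

The prior is $1/2$. For each $F\subset\mathcal J$ of size $\ell$, let $f_F$ predict 1 on $\mathcal J$ and $\mathbf 1\{\sum_{i\in F}x_i>0\}$ on $\mathbb R^{\mathcal J}$. These classifiers form $\mathcal H$. With $u=|F\cap E_b|/\ell$ and $\Phi$ the standard normal distribution function,
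$$R_D(f_F)=\tfrac5{12}-g(u),\qquad g(u)=\tfrac12\big(\Phi(au)-\tfrac12\big).$$
Since $a\le1/8$, we have $0.99\,c_0au\le g(u)\le c_0au$, where $c_0=\Phi'(0)/2>0.19$.

The learner $A$ takes as $F$ the first $\ell$ distinct negatives that it sees in $\mathcal J$, or a fixed set if there are too few. The number of such samples is binomial with mean $m/6$. By Chernoff's bound and a union bound over collisions, there are too few distinct ones with probability at most $e^{-m/48}+m^2/(2k)\le0.01$. Hence $\mathbb Eg(u)\ge0.98\,c_0a$ for $A$.

Consider a PU learner with $M=p+n\le cm/(\varepsilon^2\log(m/\varepsilon))$ samples, and reveal to it the labels of all its Gaussian samples. Let $Z_{ji}$ be the sum of $(2y-1)x_{(j,i)}$ over these samples. Unlabeled samples in $\mathcal J$ carry no information on $b$. The coordinates of $b$ are therefore independent given the data, and
$$\Pr(b_j=i\mid\text{data})\propto e^{\xi Z_{ji}}\,\mathbf 1\{(j,i)\text{ was not observed as a positive}\}.$$

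Two positives in $\mathcal J$ share the index $j$ with probability at most $M^2/(2k)\le0.005$. By the Gaussian tail bound, with probability at least $0.99$ all $j,i$ satisfy
$$|\xi Z_{ji}|\le M\xi^2+\xi\sqrt{2M\log(600k)}\le0.05,$$
where the last inequality holds for small $c$. So with probability at least $0.98$, each $b_j$ has at least two possible values, with posterior weights within a factor $e^{0.1}$. On this event, every point of $\mathcal J$ belongs to $E_b$ with posterior probability at most $0.53$.

Any choice of $F$ thus has $\mathbb Eu\le0.55$ and $\mathbb Eg(u)\le0.55\,c_0a$. On average over $b$, the risk of the PU learner exceeds that of $A$ by at least $0.43\,c_0a>\varepsilon$. The guarantee therefore fails for some $b$. ∎

## 7 Conclusions

This work determines, up to logarithmic factors, how many positive and unlabeled samples replace the labeled samples of an arbitrary learner in the worst case. Matching its risk within a constant factor costs a polylogarithmic overhead. Matching it within an additive $\varepsilon$ costs about $1/\varepsilon$, whereas methods confined to the learner's own classifiers can need about $1/\varepsilon^2$.

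The results concern sample size only. The learner is a minimax rule, and no bound on its running time is claimed. The exact logarithmic factors and the optimal dependence on a small class prior remain open.

## References

[1] E. Sansone, F. G. B. De Natale, and Z.-H. Zhou, "Efficient training for positive unlabeled learning," arXiv:1608.06807, 2016.

[2] C. Elkan and K. Noto, "Learning classifiers from only positive and unlabeled data," in *KDD*, 2008.

[3] B. Liu, W. S. Lee, P. S. Yu, and X. Li, "Partially supervised classification of text documents," in *ICML*, 2002.

[4] M. C. du Plessis, G. Niu, and M. Sugiyama, "Analysis of learning from positive and unlabeled data," in *NIPS*, 2014.

[5] M. C. du Plessis, G. Niu, and M. Sugiyama, "Convex formulation for learning from positive and unlabeled data," in *ICML*, 2015.

[6] D. Angluin and P. Laird, "Learning from noisy examples," *Machine Learning*, vol. 2, 1988.

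[7] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," in *NIPS*, 2013.

[8] B. van Rooyen and R. C. Williamson, "A theory of learning with corrupted labels," *JMLR*, vol. 18, 2018.

[9] T. I. Cannings, Y. Fan, and R. J. Samworth, "Classification with imperfect training labels," *Biometrika*, vol. 107, 2020.

[10] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," in *COLT*, 2022.

[11] G. M. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theoretical Computer Science*, vol. 86, 1991.

[12] F. Denis, "PAC learning from positive statistical queries," in *ALT*, 1998.

[13] G. Blanchard, G. Lee, and C. Scott, "Semi-supervised novelty detection," *JMLR*, vol. 11, 2010.

[14] G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, and M. Sugiyama, "Theoretical comparisons of positive-unlabeled learning against positive-negative learning," in *NIPS*, 2016.

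[15] O. Coudray, C. Keribin, P. Massart, and P. Pamphile, "Risk bounds for positive-unlabeled learning under the selected at random assumption," *JMLR*, vol. 24, 2023.

[16] F. Mansouri and S. Ben-David, "Learning from positive and unlabeled examples: Finite size sample bounds," arXiv preprint, 2025.

[17] F. Mansouri, S. Zilles, and S. Ben-David, "Active learning from positive and unlabeled examples," arXiv:2602.02081, 2026.

[18] S. Ben-David, F. Mansouri, A. Mehrotra, and M. Zampetakis, "Surprises in proper positive-only learning," arXiv:2606.28309, 2026.

[19] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[20] D. Haussler, M. Kearns, and R. E. Schapire, "Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension," *Machine Learning*, vol. 14, 1994.

[21] A. Xu and M. Raginsky, "Minimum excess risk in Bayesian learning," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

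[22] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[23] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] E. Rio, "Moment inequalities for sums of dependent random variables under projective conditions," *J. Theoretical Probability*, vol. 22, 2009.

[25] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
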